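# A Sharp Sample Threshold for the Hitting Time of Stochastic Gradient Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples Stochastic Gradient Langevin Dynamics (SGLD) needs in order to inherit a polynomial hitting time from the population risk. Zhang, Liang and Charikar require the empirical risk to be uniformly within $1/\xi$ of the population risk, where $\xi$ is the inverse temperature. In dimension $d$ this costs about $\xi^2d$ samples. We show that the worst-case threshold is $\xi^2\min\{d,\sqrt\xi\}$, up to logarithmic factors. First, we construct a smooth bounded loss on which, with slightly fewer than $\xi^{5/2}$ samples, SGLD has superpolynomial hitting time at every temperature and every stepsize. This happens although the population problem is easy for SGLD and the two Gibbs measures nearly coincide. Second, we prove that slightly more than $\xi^{5/2}$ samples always suffice, even when uniform convergence fails.

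## 1 Introduction

An empirical risk can have local minima that the population risk lacks, and one reason to add noise to gradient descent is to escape them. Zhang, Liang and Charikar [17] made this precise for SGLD at inverse temperature $\xi$. Suppose that the population risk $F$ has an inverse-polynomial *restricted Cheeger constant* outside a target set, and that the empirical risk $f$ satisfies $\|f-F\|_\infty\le 1/\xi$. Then SGLD, run on $f$, reaches a neighborhood of the target in polynomial time.

For a general bounded smooth loss, this uniform bound takes about $n=\xi^2d$ samples. It excludes over-specified models, which [17] leaves as an open direction. One might hope that $n\gg\xi^2$ is enough, because it is enough at equilibrium. For a loss in $[0,1]$, the inequalities of Jensen and Hoeffding show that the Gibbs measures $\mu_{\xi F}\propto e^{-\xi F}$ and $\mu_{\xi f}\propto e^{-\xi f}$ satisfy
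$$\mathbb E\,\mathrm{KL}(\mu_{\xi F}\,\|\,\mu_{\xi f})=\mathbb E\log\int e^{-\xi(f-F)}\,d\mu_{\xi F}\le \frac{\xi^2}{8n}.\tag{1}$$
But SGLD starts far from equilibrium. The question is whether its descent can lead it into one of the rare regions where $f$ and $F$ differ.

Later work does not settle this question. Jin et al. [12] find the optimal tolerance to an adversarial uniform perturbation when the goal is an approximate local minimum. Their sample bounds still pass through uniform convergence. The analyses in [8, 15, 18] improve or extend the running-time guarantees for a given objective, and [6] studies robustness to errors in the drift. Tzen et al. [16] describe the metastability of empirical local minima. Among generalization bounds for Langevin dynamics [11, 14, 15], the closest to our setting is that of Harel et al. [11]. They bound the gap between $F$ and $f$ by $\widetilde O(\sqrt{\xi/n})$ at any time along the diffusion. This reaches $1/\xi$ at $n\approx\xi^3$.

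**Contributions.** We show that the threshold is
$$n=\widetilde\Theta\big(\xi^2\min\{d,\sqrt\xi\}\big).$$
Our main result is the lower bound, which holds whenever $d$ exceeds a fixed power of $\log\xi$ (Theorem 1). It shows that the sample size required by [17] is optimal for $d\le\sqrt\xi$. In higher dimension, a single example defeats every temperature and every stepsize (Theorem 2). The data are i.i.d. Gaussian and the initialization is uniform, so the algorithm has to find the trap by itself. A matching upper bound shows that no example does better (Theorem 3). In particular, the guarantee of [17] extends to over-specified models, with the dimension entering the sample size only through a logarithm.

**Techniques.** In our example, $m$ coordinates race down identical staircases. Sampling error slightly raises the barriers on some staircases and lowers them on others. When the median coordinate is halfway down, the standings reveal the signs of these errors. The loss combines the signs into a term that has mean zero but is strongly negative on the sample. This term is the trap.

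Aggregating signs is the standard attack in adaptive data analysis [3, 10]. The new point is that a reversible diffusion carries out the attack unaided. The principle that a precise clock must dissipate energy is the thermodynamic uncertainty relation [1], and the final state resembles the trap model of [4].

For the upper bound, we extend the dynamics to complex potentials. We use the $L^q$ sector estimates of [7, 13], together with a moment argument in the spirit of [5, 10]. The resulting $\xi^{5/2}$ equals the sample size in [2] for answering $\xi$ adaptive queries to accuracy $1/\xi$.

**Notation.** The letters $c,C$ denote positive universal constants. The notation $o(1)$ refers to $\xi\to\infty$, uniformly in all other parameters. We write $U_\rho$ for the set of points of $K$ within distance $\rho$ of $U$.

## 2 Algorithm and main results

### 2.1 The SGLD algorithm

Let $K\subset\mathbb R^d$ be compact, let $a_1,\dots,a_n$ be i.i.d., and put
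$$f(x)=\frac1n\sum_{i=1}^n\ell(x;a_i),\qquad F(x)=\mathbb E\,\ell(x;a_1).$$
We study the algorithm of [17, Theorem 1]. It draws $x_0$ uniformly from $K$. Given $x_k$, it proposes
$$x'=x_k-\eta\,g(x_k)+\sqrt{2\eta/\xi}\;w,\qquad w\sim N(0,I),$$
where $g$ is an unbiased estimate of $\nabla f$. It moves to $x'$ if $x'\in K$ and $\|x'-x_k\|\le D:=4\sqrt{2\eta d/\xi}$, and otherwise stays at $x_k$. After $k_{\max}$ steps it returns the iterate $\hat x$ with the smallest value of $f$.

**Assumption 1.**

- For all $x\in K$ and $t\le h_{\max}$, a sample from $N(x,2tI)$ lies in $K$ with probability at least $1/3$.
- Each $\ell(\cdot;a)$ is differentiable and takes values in $[0,1]$. Its first-order Taylor remainder between $x,y\in K$ is at most $\frac L2\|x-y\|^2$ in absolute value.
- For every sample, every $x\in K$ and every $\|u\|\le b_{\max}$, we have $\mathbb E\,e^{\langle u,g(x)\rangle^2}\le e^{G^2\|u\|^2}$.

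### 2.2 Restricted Cheeger constant

For $\mu_V\propto e^{-V}$ on $K$ and $S\subset K$, define
$$\mathcal C_V(S)=\liminf_{\epsilon\searrow0}\ \inf_{A\subset S}\frac{\mu_V(A_\epsilon)-\mu_V(A)}{\epsilon\,\mu_V(A)}.$$
We use three results from [17].

**Fact 1** (Section 2.2). If $\|V-V'\|_\infty\le\nu$, then $\mathcal C_V(S)\ge e^{-2\nu}\mathcal C_{V'}(S)$.

**Fact 2** (Lemma 1). Let $V$ and a vector field $\phi$ be continuously differentiable. Suppose that $\|\phi\|\le1$ and that $x\mapsto x-\epsilon\phi(x)$ maps $K$ into $K$ for all small $\epsilon>0$. Then $\mathcal C_V(S)\ge\inf_S\{\langle\phi,\nabla V\rangle-\operatorname{div}\phi\}$.

**Fact 3** (Theorem 4, rescaled). Suppose that $K$, an objective $f$ and its stochastic gradient satisfy the three conditions above, and that $\mathcal C_{\xi f}(K\setminus U)\ge\mathcal C>0$. There is a polynomial $P$ in
$$\big(\xi,\ d,\ L,\ G,\ h_{\max}^{-1},\ b_{\max}^{-1},\ \rho^{-1},\ \mathcal C^{-1},\ \log(1/\delta)\big)\tag{2}$$
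such that, for every $\eta\le1/P$, SGLD hits $U_\rho$ within $P/\eta$ steps with probability at least $1-\delta$.

### 2.3 Lower bounding the sample size

In this subsection, $g$ is the average of $\nabla\ell(x;a_i)$ over a fresh random mini-batch of any size, including the full sample. We call a problem *easy at $\xi$* if $K$ is convex, Assumption 1 holds, $U$ is a sublevel set of $F$, and
$$L,\ \ G,\ \ h_{\max}^{-1},\ \ b_{\max}^{-1},\ \ \mathcal C_{\xi F}(K\setminus U)^{-1}\ \le\ (\xi d)^C.$$
By Fact 3, SGLD on the population risk solves such a problem in polynomial time.

**Theorem 1.** *Let $m=\lfloor\min\{d,\sqrt\xi\}\rfloor$, and let $h$ and $n$ satisfy*
$$\log^2\xi\le h\le m^{1/9},\qquad \xi\le n\le \xi^2m/h^9.\tag{3}$$
*There is a problem in dimension $d$, easy at $\xi$, with the following property. Run SGLD on $n$ samples, at any inverse temperature $\xi'\ge\xi/10$ and with any stepsize $\eta\le\xi'(\xi d)^{-C_0}$, where $C_0$ is a universal constant. Then, with probability $1-o(1)$,*
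$$F(x_k)\ge\sup_{U}F+\frac1{200}\qquad\text{for all }k\le e^h.\tag{4}$$

Taking $h=\log^2\xi$ gives a superpolynomial hitting time within a polylogarithmic factor of the threshold. Below the threshold by a small power of $\xi$, the hitting time is exponential in a power of $\xi$, provided that $d\ge\xi^{\Omega(1)}$. By (1), the two Gibbs measures are close throughout the range $n\gg\xi^2$.

*Proof sketch.* Ignore logarithms. Since $\xi F$ has range at most $\xi$, each of the $m$ staircases can have $r\approx\xi/m$ steps. The sample changes the barrier heights of staircase $j$ by $bz_j$, where $z_j\sim N(0,1)$ and $b\approx\xi/\sqrt n$. This is compatible with a bounded loss, because few coordinates are on a barrier at any moment. The race reveals the signs of the $z_j$ if $b^2r\gg1$. The resulting trap has depth $b\sqrt m$. For $m\le\sqrt\xi$, both quantities are large when $n\ll\xi^2m$. Appendix A gives the full proof. ∎

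Extra coordinates remove the restrictions on the hyperparameters.

**Theorem 2.** *Let $d=\lceil\xi^2\rceil$ and $m=\lfloor\sqrt\xi\rfloor$, and assume (3). There is a problem, easy at $\xi$, such that for every $\xi'>0$ and every $\eta>0$, SGLD on $n$ samples satisfies (4) with probability $1-o(1)$.*

See Appendix B for the proof.

### 2.4 A matching upper bound

**Theorem 3.** *Let Assumption 1 hold, with $\xi\ge2$, $\rho>0$, $\delta\in(0,1/2)$ and $\mathcal C_{\xi F}(K\setminus U)\ge\mathcal C>0$. There is a polynomial $P$ in the quantities (2) with the following property. If $\eta\le P^{-4}$, $k_{\max}=\lceil P/\eta\rceil$ and*
$$n\ge C\,\xi^2\min\{d,\sqrt\xi\}\,\log(k_{\max}/\delta),$$
*then $F(\hat x)\le\sup_{U_\rho}F+2/\xi$ with probability at least $1-\delta$ over the sample and the algorithm.*

Thus SGLD solves the problem of Theorem 2 in polynomial time once $n\ge C\xi^{5/2}\log\xi$.

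*Proof sketch.* We show that the iterates avoid the set $\{|f-F|>1/\xi\}$. The algorithm then behaves as it would on a truncated objective, to which Facts 1 and 3 apply. The law of a nearby reversible process is analytic in the potential. It stays polynomially bounded for imaginary perturbations of size $\xi^{-1/2}$. One sample changes the potential by $\xi/n$, so Cauchy's estimate bounds its influence on the scale $\xi^{3/2}/n$. Appendix C gives the full proof. ∎

## 3 Application to non-smooth losses

Let $\ell$ be any measurable loss on $\mathbb R^d$ with values in $[0,1]$, and let $K$ satisfy the first part of Assumption 1. Suppose that $F$ is $G_F$-Lipschitz within distance $\rho_K$ of $K$. As in [9, 17], smooth the loss with $N(0,\sigma^2I)$ and estimate its gradient from function values. We take $1/\sigma=\xi\sqrt d\max\{G_F,1/\rho_K\}$.

**Corollary 1.** *With $n=\widetilde O(\xi^{5/2})$ samples, SGLD on the smoothed empirical risk achieves $F(\hat x)\le\sup_UF+5/\xi$ with probability at least $1-\delta$. Its running time is polynomial in $\xi$, $d$, $G_F$, $\rho_K^{-1}$, $h_{\max}^{-1}$, $\log(1/\delta)$ and $\mathcal C_{\xi F}(K\setminus U)^{-1}$.*

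*Proof.* By [17, Lemma 7], the smoothed loss satisfies Assumption 1 with $L=2/\sigma^2$, $G=2/\sigma$ and $b_{\max}=\sigma/2$. Smoothing changes $F$ on $K$ by at most $1/\xi$. Apply Fact 1 and Theorem 3 with $\rho=1/(\xi G_F)$. ∎

This is the guarantee of [17, Theorem 2] without its uniform convergence hypothesis. For $\epsilon$-approximate local minima, [17, Proposition 3] allows $\xi=\widetilde O(\epsilon^{-2})$ when its smoothness parameters are fixed. In that setting, $\widetilde O(\epsilon^{-5})$ samples suffice whatever the capacity of the model.

## 4 Conclusion

The Gibbs measures of the empirical and population risks agree from about $\xi^2$ samples on. In the worst case, a polynomial hitting time transfers only from about $\xi^2\min\{d,\sqrt\xi\}$ samples on. Between these sizes, the descent can overfit enough to trap itself.

Our lower bounds concern a constant temperature and stepsize, with SGLD applied directly to a smooth empirical risk. They do not cover annealing or additional smoothing. They also use a non-convex population risk, and we do not know the threshold when $F$ is convex.

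## References

1. A. Barato and U. Seifert. Thermodynamic uncertainty relation for biomolecular processes. *Phys. Rev. Lett.*, 2015.
2. R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
3. A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. *ICML*, 2015.
4. J.-P. Bouchaud. Weak ergodicity breaking and aging in disordered systems. *J. Phys. I France*, 1992.
5. O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
6. D. Y. Cao, A. Y. Chen, K. Sridharan and Y. Wu. On the robustness of Langevin dynamics to score function error. arXiv:2603.11319.
7. A. Carbonaro and O. Dragičević. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. *J. Eur. Math. Soc.*, 2020.
8. X. Chen, S. Du and X. Tong. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. arXiv:1904.13016.
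9. J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization. *IEEE Trans. Inf. Theory*, 2015.
10. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Preserving statistical validity in adaptive data analysis. *STOC*, 2015.
11. I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. *NeurIPS*, 2025.
12. C. Jin, L. Liu, R. Ge and M. Jordan. On the local minima of the empirical risk. *NeurIPS*, 2018.
13. V. Liskevich and M. Perelmuter. Analyticity of submarkovian semigroups. *Proc. Amer. Math. Soc.*, 1995.
14. W. Mou, L. Wang, X. Zhai and K. Zheng. Generalization bounds of SGLD for non-convex learning. *COLT*, 2018.
15. M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.
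16. B. Tzen, T. Liang and M. Raginsky. Local optimality and generalization guarantees for the Langevin algorithm via empirical metastability. *COLT*, 2018.
17. Y. Zhang, P. Liang and M. Charikar. A hitting time analysis of stochastic gradient Langevin dynamics. *COLT*, 2017. arXiv:1702.05575.
18. D. Zou, P. Xu and Q. Gu. Faster convergence of stochastic gradient Langevin dynamics for non-log-concave sampling. arXiv:2010.09597.

## A Proof of Theorem 1

Throughout Appendices A and B, $\xi$ is sufficiently large.

### A.1 The construction

Let $A$ be a large universal constant, and set
$$J=A\log\xi,\qquad r=2\Big\lfloor\frac{\xi}{4mJ}\Big\rfloor,\qquad \Lambda=\xi^2,\qquad b=\frac{h^2}{\sqrt m},\qquad \kappa=\frac{b\sqrt n}{\xi},\qquad\omega=\xi^{-3}.$$
We extend functions on $[0,\Lambda]$ to even, $2\Lambda$-periodic functions on $\mathbb R$. The first $m$ coordinates are the *racers*. Racer $j$ has position $y_j=\operatorname{dist}(x_j,2\Lambda\mathbb Z)$.

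**The staircase.** Let $\zeta:[0,\Lambda]\to[0,1]$ be smooth, equal to $1$ on $[\frac14,r+\frac14]$, and zero outside $[\frac18,r+\frac38]$, with transitions of fixed shape. Define
$$V_0(0)=0,\qquad V_0'(y)=J\,\zeta(y)\,\sin(2\pi y)\,(2+\sin2\pi y).$$
This function has wells at $1,\dots,r$, barrier tops at the half-integers below $r$, and a plateau beyond $r+\frac38$. Consecutive wells differ in height by $J/2$. The barrier on the way down has height $V_0(i-\frac12)-V_0(i)=(\frac2\pi-\frac14)J$. Also $V_0\ge0$ and $V_0(y)=\frac J2\min\{y,r\}+O(J)$.

**The barrier marker.** Fix a smooth $p_0:\mathbb R\to[0,1]$ that is supported in $[\frac13,\frac23]$, equals $1$ on $[0.45,0.55]$, and satisfies $|p_0'|\ge cp_0$ wherever $p_0\le\frac34$. Put
$$p(y)=\sum_{i=0}^{r-1}p_0(y-i),\qquad Q(x)=\sum_{j\le m}p(y_j).$$
Racer $j$ is *active* if $p(y_j)>0$. By Cauchy–Schwarz,
$$\|\nabla Q\|^2\ge c/m\qquad\text{whenever }\tfrac14\le Q\le\tfrac34.\tag{5}$$

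**The standings.** Let $s_j(x)=1$ if $y_j>(r+1)/2$, and $s_j(x)=-1$ otherwise. We say that $x$ is *in a pit* if $Q(x)<\frac12$ and $\sum_js_j(x)\le0$.

**The loss.** Let $\psi$ be a smooth non-increasing function that equals $1$ below $\frac12-\omega$ and $0$ above $\frac12$, obtained by rescaling a fixed profile. Fix a smooth odd function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $|\chi|\le2$, $0\le\chi'\le1$ and $|\chi''|\le C$. Write $[t]=h^2\chi(t/h^2)$.

The data are $a\sim N(0,I_m)$. Let $\bar a$ be $a$ with each entry truncated to $[-h,h]$. Define
$$\ell(x;a)=F(x)+\kappa\Big[\sum_{j\le m}\bar a_j\,p(y_j)\Big]-\kappa\Big[\frac{\langle\bar a,s(x)\rangle}{\sqrt m}\Big]\,\mathbf 1\Big\{\sum_js_j(x)\le0\Big\}\,\psi(Q(x)),\tag{6}$$
$$F(x)=\frac14+\frac1\xi\sum_{j\le m}V_0(x_j)+\frac1\xi\sum_{j=m+1}^{m+N}V_1(x_j),\qquad V_1(t)=1-\cos(t/\varsigma).$$
For Theorem 1, take $N=0$ and $\varsigma=\frac18$. For Theorem 2, take $N=\lfloor\xi/16\rfloor$, and let $\varsigma$ be the largest number such that $2\varsigma^2\le(\xi d)^{-C_0}$ and $\Lambda/(\pi\varsigma)$ is an integer.

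Finally, let $R\ge de^{2h}$ be a multiple of $2\Lambda$, and put
$$K=\{x:\operatorname{dist}(x,[-R,R]^d)\le\varsigma\},\qquad U=\{x\in K:F(x)\le0.29\}.$$

**Lemma 1.** *The population risk of (6) is $F$, and the problem is easy at $\xi$. If $y_j\ge r/3$ for all $j\le m$, then $F(x)\ge0.295$.*

*Proof.* The last two terms of (6) are odd in $a$, so they have mean zero. By (3), each is at most $2\kappa h^2\le2h^{-1/2}$ in absolute value. Hence $\ell\in[0,1]$.

Wherever $s$ jumps, some $p(y_j)$ equals $1$, so $\psi(Q)$ vanishes nearby. Thus $\ell$ is smooth, and its first two derivatives are polynomially bounded. The convex set $K$ is a union of balls of radius $\varsigma$, so we may take $h_{\max}=c\varsigma^2/d^2$.

For $i=0,1$, let $\bar V_i$ be the mean of $V_i$ under the density proportional to $e^{-V_i}$ on $[0,\Lambda]$. For $i=0$, this density has entropy at most $\log\Lambda$ and normalizer at least $\frac18$. Therefore $\bar V_0\le\log(8\Lambda)$. In terms of Bessel functions, $\bar V_1=1-I_1(1)/I_0(1)\in(0.55,0.56)$. Define
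$$\phi_i(t)=e^{V_i(t)}\int_0^t(\bar V_i-V_i)\,e^{-V_i}.$$
These functions are odd and periodic, are non-negative on $[0,\varsigma]$, and satisfy $V_i'\phi_i-\phi_i'=V_i-\bar V_i$. For $t\in[0,\Lambda]$, the integral equals minus the integral from $t$ to $\Lambda$. Since $V_0(t)-V_0(t')\le J$ for $t\le t'\le\Lambda$, we get $|\phi_0|\le\Lambda\xi e^J$. Also $|\phi_1|\le C$.

Let $\phi$ have components $\phi_0(x_j)$ on the racers, $\phi_1(x_j)$ on the next $N$ coordinates, and zero elsewhere. For small $\epsilon$, the map $t\mapsto t-\epsilon\phi_i(t)$ is increasing and fixes $\pm R$. It does not increase $|t|$ when $R\le|t|\le R+\varsigma$. So $x-\epsilon\phi(x)\in K$ for all $x\in K$. Outside $U$,
$$\langle\phi,\xi\nabla F\rangle-\operatorname{div}\phi=\xi\big(F-\tfrac14\big)-m\bar V_0-N\bar V_1\ge(0.04-0.035-o(1))\,\xi.$$
Normalizing $\phi$ and applying Fact 2 gives $\mathcal C_{\xi F}(K\setminus U)\ge\xi^{-C}$.

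Finally, if all $y_j\ge r/3$, then $F\ge\frac14+\frac1{12}-o(1)$. ∎

It remains to show that all racers stay above $r/3$ for $e^h$ steps. Put
$$\lambda=\xi'/\xi,\qquad\tau=\eta/\xi'\le(\xi d)^{-C_0},\qquad\Gamma=\lambda J.$$
The proposal is $x'=x-\tau\xi'g(x)+\sqrt{2\tau}\,w$. Accepted steps have length at most $D=4\sqrt{2\tau d}\le1/\xi$.

With probability $1-o(1)$, all racers start on the plateau, and $x_0$ lies in the cube at distance more than $e^h$ from its boundary. We condition on this event. The boundary of $K$ then plays no role.

### A.2 Low temperatures: $\lambda\ge h$

On $I=[r-0.3,\,r-0.1]$ we have $p=p'=0$ and $V_0'\le-J/2$. So a racer in $I$ has a proposed increment $Z\sim N(\tau\gamma,2\tau)$ with $\gamma\ge\Gamma/2$, whatever the data.

Given the mini-batch and the other noise coordinates, the proposal is accepted exactly when $Z$ lies in an interval symmetric about zero. The density of $Z$ at $t>0$ is $e^{\gamma t}$ times its density at $-t$. Moreover,
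$$e^{\gamma t}(e^{-\Gamma t/2}-1)+(e^{\Gamma t/2}-1)=(e^{\Gamma t/2}-1)\big(1-e^{(\gamma-\Gamma/2)t}\big)\le0.$$
Hence $e^{-\Gamma y_j/2}$ is a supermartingale while $y_j\in I$.

A downward crossing of $I$ must visit $[r-0.15,r-0.1]$ and then leave $I$ at its lower end. From each such visit this has probability at most $e^{-0.075\Gamma}$. The probability of any crossing within $e^h$ steps is therefore at most $me^{h-0.075hJ}=o(1)$. This proves (4) for $\lambda\ge h$.

### A.3 Preliminaries for $\frac1{10}\le\lambda\le h$

In this range $\|\tau\xi'g\|\le\sqrt{2\tau d}$. Also $\|w\|\le3\sqrt d$, except with probability $e^{-d}$ per step. Since $d\ge h^9$, with probability $1-o(1)$ none of the first $e^h$ proposals is rejected. We may therefore analyze the chain that accepts every proposal, and intersect with this event at the end.

Let $z=n^{-1/2}\sum_ia_i\sim N(0,I_m)$ and $\beta_j=\lambda bz_j$. With probability $1-o(1)$, the sample has the following properties.

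- **(D1)** All $|a_{ij}|\le h/3$ and all $|z_j|\le\sqrt h$. In particular, $|\beta_j|\le1/h$.
- **(D2)** We have $\sum_j|z_j|\ge3m/4$. More than half of the $z_j$ exceed $-\frac1{20}$, and more than half are below $\frac1{20}$.
- **(D3)** For every $s\in\{\pm1\}^m$, we have $\sum_i\big(|\langle a_i,s\rangle|/\sqrt m-h^2\big)_+\le m$.

The first two follow from Gaussian tails and the law of large numbers. In (D3), each summand $X$ has $\mathbb Ee^X\le1+1/n$. So the failure probability is at most $2^me^{1-m}$. We fix a sample with these properties.

Write $\mathcal L\Phi=\operatorname{tr}\nabla^2\Phi-\langle\xi'\nabla f,\nabla\Phi\rangle$. The next lemma reduces the discrete chain to this generator.

**Lemma 2.** *Let $\Phi$ and $\varrho>0$ be functions of the first $m$ coordinates. Suppose that $\|\nabla^i\Phi\|\le\xi^{C}\varrho$ for $i=1,2,3$, and that $\log\varrho$ is $\xi^C$-Lipschitz. If $C_0$ is large enough in terms of $C$, then*
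$$\mathbb E[\Phi(x')\mid x]\le\Phi(x)+\tau\mathcal L\Phi(x)+\tau\xi^{-4}\varrho(x).$$

*Proof.* Let $Z$ be the increment of the first $m$ coordinates. Its mean is $-\tau\xi'\nabla f$ in those coordinates, and its second moment is $2\tau I+O(\tau^2\xi^{O(1)})$. The third-order Taylor remainder has expectation at most
$$\xi^C\varrho(x)\,\mathbb E\big[\|Z\|^3e^{\xi^C\|Z\|}\big]\le\xi^{O(1)}\tau^{3/2}\varrho(x).$$
The exponents do not depend on $C_0$, so the total error is at most $\tau\xi^{-4}\varrho(x)$ for large $C_0$. ∎

Let $k^*$ be the first time at which the chain is in a pit, or more than $3h$ racers are active, or some $y_j\le2$. Before $k^*$, the last term of (6) has zero gradient. By (D1), the middle term is not clipped. So before $k^*$, racer $j$ has the drift of the one-dimensional potential
$$\lambda V_0+\beta_jp.\tag{7}$$

### A.4 Few racers are active

**Lemma 3.** *With probability $1-o(1)$, at most $3h$ racers are active at every time $k\le\min\{k^*,e^h\}$. Moreover, fix $k_1<k_2\le e^h$ with $\tau(k_2-k_1)\ge8h$. The probability that $k^*>k_2$ and $Q(x_k)>0$ for all $k\in[k_1,k_2]$ is $o(1)$.*

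*Proof.* Fix a smooth $q_0$ supported in $[\frac18,\frac78]$, with $0\le q_0(y)\le\sin^2\pi y$ and $q_0(y)=\sin^2\pi y$ on $[\frac14,\frac34]$. Put
$$q(y)=\sum_{i=0}^{r-1}q_0(y-i),\qquad \varphi(y)=\exp\Big(\frac\Gamma{10}\big(q(y)-\tfrac34\big)\Big).$$
An active racer has $\varphi(y_j)\ge1$.

Where $q>\frac12$, we have $q'=\pi\sin2\pi y$, $q''=-2\pi^2|\cos2\pi y|$ and $|p'|\le C|\sin2\pi y|$. For the potential (7), this gives
$$\frac{\mathcal L\varphi}{\varphi}\le\frac\Gamma{10}\Big(-2\pi^2|\cos2\pi y|-\big(\pi\Gamma-\tfrac{\pi^2}{10}\Gamma-C\big)\sin^22\pi y\Big)\le-1.$$
Where $q\le\frac12$, we have $\mathcal L\varphi+\varphi\le C\Gamma^2e^{-\Gamma/40}\le1/(8m)$, since $A$ is large.

Let $\Phi=\prod_j(1+\varphi(y_j))$ and $S=\sum_j\varphi(y_j)/(1+\varphi(y_j))$. Before $k^*$, Lemma 2 with $\varrho=\Phi$ gives
$$\mathbb E[\Phi(x')\mid x]\le\Phi(x)\big(1+\tau(\tfrac14-S)\big).$$
If $S<\frac12$, then $Q=0$ and $\Phi\le e$. So $\Phi$ grows by at most $\tau$ per step in expectation, and $\Phi(x_0)\le e$. More than $3h$ active racers would force $\Phi\ge8^h$. Optional stopping bounds the probability of this by $(e+e^h)8^{-h}$.

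While $Q>0$, the expectation of $\Phi$ contracts by a factor $1-\tau/4$ per step. Since $\Phi\ge1$, the second probability is at most $(e+e^h)e^{-2h}$. ∎

### A.5 The race reveals the sample

Let $\epsilon_0=b/\sqrt h$ and $\Theta=\exp\big((\frac2\pi-\frac14)\Gamma\big)$. Note that $\epsilon_0r\ge1$. For $|\beta|\le1$ and $\epsilon=\pm\epsilon_0$, define
$$W(y)=\lambda V_0(y)+\beta p(y)+\epsilon\int_0^y\zeta,\qquad v(y)=\int_y^\Lambda e^{W(y)-W(t)}\,dt,\qquad u(y)=\int_y^\Lambda v.$$
On $[0,\frac14]$, we multiply the integrand of $u$ by $\zeta$, so that $u$ extends smoothly to $\mathbb R$. For $y\ge1$, the value $u(y)$ is the mean passage time from $\Lambda$ to $y$ of a slightly tilted diffusion.

**Lemma 4.** *We have $v\le C_1\Theta$ on $[0,\Lambda]$ and $v\le e\Lambda$ on $[r,\Lambda]$. There is a number $T_0\ge c\Theta/\Gamma$, independent of $\beta$ and $\epsilon$, such that*
$$u(y)=T_0\big((r-y)_+e^\beta+O(\epsilon_0r)\big)\qquad\text{for }y\ge1.$$

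*Proof.* Fix $i\in\{1,\dots,r\}$, and consider pairs with $y\in[i-1,i]$ and $t\ge y$. The function $\lambda(V_0(y)-V_0(t))$ attains its maximum $\log\Theta$ only at $(i-\frac12,i)$. Let $B_i$ be the square of half-width $\frac1{20}$ around that point, and set
$$T_0=\iint_{B_i}e^{\lambda(V_0(y)-V_0(t))}\,dt\,dy.$$
This number does not depend on $i$. Since $|\lambda V_0''|\le C\Gamma$, we have $T_0\ge c\Theta/\Gamma$.

On $B_i$ we have $p(y)=1$ and $p(t)=0$. So $B_i$ contributes $T_0e^{\beta+O(\epsilon_0)}$ to $\int_{i-1}^iv$.

Outside $B_i$, put $l=1+(\min\{t,r+1\}-i)_+$. Uniqueness of the maximum and the linear growth of $V_0$ give $\lambda(V_0(y)-V_0(t))\le\log\Theta-c\Gamma l$. The other terms of $W(y)-W(t)$ add at most $2l$. These pairs therefore contribute at most $\Lambda\Theta e^{-c\Gamma/2}$, which is below $T_0/\xi$ for large $A$.

Hence $\int_{i-1}^iv=T_0(e^\beta+O(\epsilon_0))$. The same bounds give $v\le C_1\Theta$ on $[0,r]$. On $[r,\Lambda]$, the function $V_0$ is non-decreasing and $p=0$. So $v\le e\Lambda$ there, and $u(r)\le e\Lambda^2\le T_0$. Summing over $i$ completes the proof. ∎

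**Lemma 5.** *With probability $1-o(1)$, for all $j\le m$ and all $k\le\min\{k^*,e^h\}$ with $k\tau\le rT_0$, the positions at time $k$ satisfy*
$$(r-y_j)_+\,e^{\beta_j}=k\tau/T_0+O(\epsilon_0r).\tag{8}$$

*Proof.* Take $\beta=\beta_j$, $\theta=\epsilon/(2C_1\Theta)$ and $\Phi=e^{\theta u(y_j)}$. Since $v'=W'v-1$, before $k^*$ we have
$$\mathcal L\Phi/\Phi=\theta-|\theta|\epsilon_0\zeta v+\theta^2v^2.$$
On $[1,r]$ this is at most $\theta-\frac12|\theta|\epsilon_0v$. On $[r,\Lambda]$ it is at most $\theta+\frac12|\theta|\epsilon_0$, because $v^2\le e^2\Lambda^2\le C_1\Theta$.

We have $|v'|+|v''|\le C\Gamma^2(1+v)$ and $|\theta|(1+v)\le1$. So Lemma 2 applies with $\varrho=|\theta|(1+v)\Phi$. Since $\xi^{-4}\le\epsilon_0/(10\Lambda)$, in both regions
$$\mathbb E[\Phi(x')\mid x]\le\Phi(x)\,e^{\tau\theta(1+\epsilon)}.$$
Thus $\exp\big(\theta(u(y_j)-(1+\epsilon)k\tau)\big)$, stopped at $k^*$, is a supermartingale. By the maximal inequality, its logarithm ever rises by $|\theta|\epsilon_0rT_0$ with probability at most
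$$\exp(-|\theta|\epsilon_0rT_0)\le\exp(-c\epsilon_0^2r/\Gamma)\le\exp(-ch^2/J^2)\le e^{-c'h}.$$
Here we used $r\ge cm/J$, which holds because $m^2\le\xi$.

Take a union bound over $j$ and the two signs of $\epsilon$. The initial value of $u$ is at most $T_0$. By Lemma 4, the two signs give the two sides of (8). ∎

We now locate the first pit. Put $t_k=2k\tau/(rT_0)$. By (8), at time $k$,
$$s_j=1\ \text{ if }\ t_k\le e^{\beta_j}-C\epsilon_0,\qquad s_j=-1\ \text{ if }\ t_k\ge e^{\beta_j}+C\epsilon_0.$$
Recall that $\epsilon_0=o(\lambda b)$ and $\lambda b=o(1)$. With (D1) and (D2), we obtain the following for $k\le\min\{k^*,e^h\}$ with $t_k\le1+\lambda b/5$.

1. Every racer has $y_j\ge r/2-o(r)$.
2. If $t_k\le1-\lambda b/10$, then $\sum_js_j>0$, so $x_k$ is not in a pit.
3. If $t_k\ge1+\lambda b/10$, then $\sum_js_j<0$.
4. If $t_k\ge1-\lambda b/10$, then $s_j=\operatorname{sign}z_j$ whenever $|z_j|\ge\frac14$. Hence $\langle z,s\rangle\ge\sum_j|z_j|-m/2\ge m/4$.

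Let $k_1$ and $k_2$ be the first and last times with $t_k\in[1+\lambda b/10,\,1+\lambda b/5]$. Then $\tau(k_2-k_1)\ge cbrT_0\ge8h$. If $k_2\le e^h$, then Lemma 3 and item 3 force $k^*\le k_2$ with probability $1-o(1)$. Lemma 3 and item 1 exclude the other two reasons for stopping.

So, with probability $1-o(1)$, one of two cases occurs. In the first, $e^h<\min\{k^*,k_2\}$, and item 1 proves (4). In the second, the chain enters a pit at time $k^*$ with $\langle z,s\rangle\ge m/4$, and all racers have stayed above $r/3+1$.

### A.6 The pit holds the chain

On the component of $\{Q<1\}$ that contains $x_{k^*}$, no racer crosses a barrier top. So $s$ is constant there, and all racers are above $r/3$. On this component,
$$\xi'f=V_{\rm rest}-H\psi(Q),$$
where $V_{\rm rest}$ comes from the first two terms of (6). By (D3) and $n\ge\xi$,
$$H=\frac{\xi'\kappa}{n}\sum_i\Big[\frac{\langle a_i,s\rangle}{\sqrt m}\Big]\ge\lambda h^2\Big(\frac{\langle z,s\rangle}m-\sqrt{\frac mn}\Big)\ge2h.$$

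Let $M=\xi^2$. The partial derivatives of $V_{\rm rest}$ in the racers are $O(\Gamma+\xi h^2)$. With (5), this gives
$$|\operatorname{tr}\nabla^2Q-\langle\nabla V_{\rm rest},\nabla Q\rangle|\le M\|\nabla Q\|^2\qquad\text{when }\tfrac14\le Q\le\tfrac34.$$
Define
$$E(t)=e^{-(M+1)(t-1/2)-2h\psi(t)},\qquad \Phi(x)=\int_{-\infty}^{Q(x)}\big(1-\psi(t+\omega)\big)E(t)\,dt.$$
Lemma 2 applies with $\varrho=E(\max\{Q,\frac12-2\omega\})$. If $\frac12-\omega\le Q\le\frac58$, then $\psi'\le0$ gives
$$\mathcal L\Phi\le E(Q)\,\|\nabla Q\|^2\big(-1+(H-2h)\psi'(Q)\big)\le-c\varrho/m.$$
This absorbs the error term of Lemma 2. If $Q\le\frac12-\omega$, then $\varrho$ and $|\mathcal L\Phi|$ are at most $\xi^{O(1)}e^{-2h}$. Hence $\Phi$ grows by at most $e^{-2h}$ per step in expectation until $Q\ge\frac58$.

At time $k^*$ we have $\Phi\le6\omega$, whereas $Q\ge\frac58$ implies $\Phi\ge1/(2M+2)$. By optional stopping, $Q$ reaches $\frac58$ within $e^h$ further steps with probability at most
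$$(2M+2)(6\omega+e^{-h})=o(1).$$
Along a step of length at most $D$, the function $Q$ changes by $o(1)$. So the chain stays in the same component, and Lemma 1 gives (4). This proves Theorem 1. ∎

## B Proof of Theorem 2

Use the construction of Section A.1 with $N=\lfloor\xi/16\rfloor$. Keep the notation $\lambda=\xi'/\xi$ and $\tau=\eta/\xi'$, and put
$$t=\tau/\varsigma^2,\qquad Y(x)=\frac1N\sum_{j=m+1}^{m+N}\cos(x_j/\varsigma).$$
If $Y(x)\le\frac14$, then $F(x)\ge\frac14+\frac3{64}-o(1)>0.295$. At initialization, $Y=o(1)$ with probability $1-o(1)$. There are four cases.

**Case $t\ge2$.** Given the current point and the mini-batch, the $N$ cosines at the proposal are independent. Each has mean at most $e^{-t}\le e^{-2}$. By Hoeffding's inequality, all of the first $e^h$ proposals have $Y\le\frac14$, except with probability $e^{h-cN}$. Every iterate is $x_0$ or a proposal, so (4) follows.

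In the remaining cases $\tau\le(\xi d)^{-C_0}$. As in Section A.1, the boundary of $K$ plays no role.

**Case $t<2$ and $\lambda\ge h$.** Section A.2 applies without change.

**Case $t<2$ and $\frac1{10}\le\lambda\le h$.** For every $\lambda\le h$, we have
$$\|\tau\xi'g\|^2\le\tau\,(t\lambda^2N+1)\le2\tau d.$$
So, as in Section A.3, no proposal is rejected with probability $1-o(1)$. The racers then evolve independently of the other coordinates, and Sections A.3–A.6 apply.

**Case $t<2$ and $\lambda\le\frac1{10}$.** Again we may ignore rejections. Each angle $\vartheta=x_j/\varsigma$ follows
$$\vartheta'=\vartheta-t\lambda\sin\vartheta+\sqrt{2t}\,w_j.$$
Therefore $\mathbb E[Y(x')\mid x]\le e^{-t}(Y(x)+t\lambda)$. By Gaussian concentration, the innovations $Z_i=Y(x_i)-\mathbb E[Y(x_i)\mid x_{i-1}]$ are conditionally sub-Gaussian with variance proxy $2t/N$. Iterating gives
$$Y(x_k)\le|Y(x_0)|+\frac{\lambda t}{e^t-1}+\sum_{i=1}^ke^{-(k-i)t}Z_i.$$
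The middle term is at most $\frac1{10}$. The sum has variance proxy at most $2t/(N(1-e^{-2t}))\le5/N$. A union bound gives $Y(x_k)\le\frac14$ for all $k\le e^h$, with probability $1-o(1)$. ∎

## C Proof of Theorem 3

Let $\mathcal B=\{x\in K:|f(x)-F(x)|>1/\xi\}$. We first show that the theorem follows from
$$\mathbb P(x_k\in\mathcal B\text{ for some }k\le k_{\max})\le\delta/2.\tag{9}$$
We enlarge the polynomial $P$ as needed. In particular, we assume $P\ge C\xi(1+G+L)$ and $D\le1$.

### C.1 Truncation

With $\chi$ as in Section A.1, define
$$f^\circ=F+\xi^{-1}\chi(\xi(f-F)),\qquad g^\circ=g+\nabla f^\circ-\nabla f.$$
The function $f^\circ$ lies between $f$ and $F$. Jensen's inequality and Assumption 1 give $\|\nabla f\|,\|\nabla F\|\le G$.

The increment of $f-F$ over a distance $t$ is at most $\min\{2,\,2Gt+Lt^2\}$. Its square is therefore at most $C(G^2+L)t^2$. Taylor expansion of $\chi$ shows that $f^\circ$ is smooth with constant $C(L+\xi G^2+\xi L)$. Since $\|g^\circ-g\|\le2G$, the tail condition holds for $g^\circ$ with parameters $4G$ and $b_{\max}/2$.

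Since $\|f^\circ-F\|_\infty\le2/\xi$, Fact 1 gives $\mathcal C_{\xi f^\circ}(K\setminus U)\ge e^{-4}\mathcal C$. By Fact 3, SGLD on $f^\circ$ hits $U_\rho$ within $k_{\max}$ steps with probability at least $1-\delta/2$.

Run SGLD on $f$ and on $f^\circ$ with the same randomness. The runs agree until they visit $\mathcal B$. So, given (9), with probability at least $1-\delta$ some $x_k$ lies in $U_\rho$ and no iterate lies in $\mathcal B$. Then
$$F(\hat x)\le f(\hat x)+1/\xi\le f(x_k)+1/\xi\le F(x_k)+2/\xi.$$

For $d\le\sqrt\xi$, inequality (9) follows by covering. The iterates lie within distance $k_{\max}$ of $x_0$, which is independent of the sample. That part of $K$ has a net of radius $1/(8\xi(1+G+L))$ with at most $k_{\max}^{Cd}$ points. At each net point, $|f-F|\le1/(2\xi)$ except with probability $2e^{-n/(2\xi^2)}$. A union bound gives (9).

In the rest of the proof, $n\ge C\xi^{5/2}\log(k_{\max}/\delta)$.

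### C.2 A reversible process with complex potentials

Put $\tau=\eta/\xi$. Let $\gamma(x,y)$ be the density of $N(0,2\tau I)$ at $y-x$, multiplied by $\mathbf 1\{\|x-y\|\le D\}$. For bounded $V:K\to\mathbb C$, define
$$\mathcal A_Vu(x)=\int_K\gamma(x,y)\,e^{(V(x)-V(y))/2}\,(u(y)-u(x))\,dy,\qquad \nu_V^t(\varphi)=\frac1{\operatorname{vol}K}\int_Ke^{t\mathcal A_V}\varphi.$$
For real $V$, the functional $\nu_V^t$ is the law at time $t$ of a jump process started uniformly. The operator $\mathcal A_V$ is bounded and depends analytically on $V$. Hence $\nu_V^t(\varphi)$ is analytic in $V$.

**Lemma 6.** *Let $q\ge2$ and $\theta=q^{-1/2}$. Suppose that $-1\le\operatorname{Re}V\le\xi+1$, $|\operatorname{Im}V|\le\theta/4$ and $|\varphi|\le1$. Then $|\nu_V^t(\varphi)|\le Cq\,e^{(\xi+2)/q}$ for all $t>0$.*

*Proof.* Let $\Psi(z)=|z|^{q-2}z$ on $\mathbb C=\mathbb R^2$. Its derivative is symmetric, with eigenvalues $|z|^{q-2}$ and $(q-1)|z|^{q-2}$. Integrating along a segment gives $\Psi(z)-\Psi(z')=S(z-z')$ for $z\ne z'$, where $S$ is positive definite with condition number at most $q$. The angle between $z-z'$ and $S(z-z')$ has cosine at least $q^{-1/2}$. So this angle is at most $\pi/2-\theta$.

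Let $\|\cdot\|_q$ be the norm of $L^q(e^{-\operatorname{Re}V}dx/\operatorname{vol}K)$. Suppose that $(s-\mathcal A_V)u=\varphi$, where $s\ne0$ and $|\arg s|\le\pi/2+\theta/4$. Multiply by $e^{-V}\overline{\Psi(u)}$ and integrate:
$$s\int e^{-V}|u|^q+\frac12\iint\gamma\,e^{-\frac{V(x)+V(y)}2}\big(u(x)-u(y)\big)\overline{\big(\Psi(u(x))-\Psi(u(y))\big)}=\int e^{-V}\varphi\,\overline{\Psi(u)}.$$
The arguments of the two terms on the left are at most $\pi/2+\theta/2$ and $\pi/2-3\theta/4$ in absolute value. They therefore differ by at most $\pi-\theta/4$. So the sum has modulus at least $\sin(\theta/4)$ times that of the first term. Hölder's inequality gives
$$\|u\|_q\le\frac{C}{\theta|s|}\,\|\varphi\|_q.$$

This estimate holds for every $\varphi\in L^q$, and $s-\mathcal A_V$ is invertible for large $|s|$. By the method of continuity, it is invertible throughout the sector. Write
$$e^{t\mathcal A_V}=\frac1{2\pi i}\int e^{ts}(s-\mathcal A_V)^{-1}\,ds,$$
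where the contour consists of the rays $\arg s=\pm(\pi/2+\theta/4)$, joined by an arc of radius $1/t$. Then
$$\|e^{t\mathcal A_V}\|_{q\to q}\le\frac C\theta\Big(1+\int_1^\infty e^{-x\sin(\theta/4)}\,\frac{dx}x\Big)\le Cq.$$
Passing between the weighted and uniform measures costs a factor of at most $e^{(\xi+2)/q}$. ∎

**Lemma 7.** *Let $X_t$ be the jump process with potential $\xi f$. For every $t>0$ and every even $k\ge2$ with $n\ge C\xi^{5/2}k$, we have $\mathbb P(X_t\in\mathcal B)\le C\xi e^{-k}$.*

*Proof.* Put $e_i=\ell(\cdot;a_i)-F$, so that
$$\mathbb E\,(f-F)^k(X_t)=n^{-k}\sum_{i_1,\dots,i_k}\mathbb E\,\nu^t_{\xi f}(e_{i_1}\cdots e_{i_k}).$$
Fix a tuple, let $\varphi=e_{i_1}\cdots e_{i_k}$, and let $S$ be the set of indices that occur exactly once. Draw independent copies $a_i'$ of the samples. For $T\subset S$, let $f^T$ be the empirical risk with $a_i$ replaced by $a_i'$ for $i\in T$. If $T\neq\emptyset$, integrating out one $a_i$ with $i\in T$ shows that $\mathbb E\,\nu^t_{\xi f^T}(\varphi)=0$. Hence
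$$\mathbb E\,\nu^t_{\xi f}(\varphi)=\mathbb E\sum_{T\subset S}(-1)^{|T|}\,\nu^t_{\xi f^T}(\varphi).$$

Up to sign, the alternating sum is the integral over $[0,\xi/n]^S$ of the mixed derivative of
$$z\mapsto\nu^t_{V_z}(\varphi),\qquad V_z=\xi f+\sum_{i\in S}z_i\big(\ell(\cdot;a_i')-\ell(\cdot;a_i)\big).$$
On this cube, $0\le V_z\le\xi$. Take $q=2+\xi/k$, so that $(\xi+2)/q\le k$. Lemma 6 applies on the polydisc of radius $1/(4k\sqrt q)$ around each point of the cube. Cauchy's estimate gives
$$|\mathbb E\,\nu^t_{\xi f}(\varphi)|\le C\xi e^k\alpha^{|S|},\qquad\alpha=\frac{4\xi\sqrt{2k^2+k\xi}}{n}.$$

A sequence of length $l\le k$ in which no index occurs exactly once uses at most $j=\lfloor l/2\rfloor$ distinct indices. The number of such sequences is at most $\binom nj j^l\le n^l(ek/n)^{l/2}$. Summing over the positions of the indices in $S$, we obtain
$$\mathbb E\,(f-F)^k(X_t)\le C\xi e^k\big(\alpha+\sqrt{ek/n}\,\big)^k.$$
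The assumption on $n$ makes the bracket at most $e^{-2}/\xi$. Markov's inequality completes the proof. ∎

### C.3 Returning to SGLD

An accepted move of SGLD has density
$$\pi(x,y)=\gamma(x,y)\;\mathbb E\exp\Big(-\frac\xi2\langle y-x,g(x)\rangle-\frac{\tau\xi^2}4\|g(x)\|^2\Big).$$
The jump rate of $X_t$ is $\pi^*(x,y)=\gamma(x,y)e^{\xi(f(x)-f(y))/2}$. We compare them as in the proof of [17, Lemma 3].

Put $Z=-\frac\xi2\langle y-x,g(x)\rangle$, and note that $\xi D\le b_{\max}$. By Jensen's inequality, the expectation in $\pi$ is at least $e^{\mathbb EZ-\tau\xi^2dG^2/4}$. Using $e^t\le t+e^{t^2}$, it is at most
$$\mathbb Ee^Z\le e^{\mathbb EZ}\,\mathbb Ee^{4Z^2}\le e^{\mathbb EZ+\xi^2G^2D^2}.$$
By smoothness, $\mathbb EZ$ is within $\xi LD^2/4$ of $\xi(f(x)-f(y))/2$. Hence $|\log(\pi/\pi^*)|\le P\eta$.

Let $N_t$ be an independent Poisson process of rate one. Then $x_{N_t}$ is a jump process with rates $\pi$. Its likelihood ratio with respect to $X$ on $[0,t]$ has second moment at most
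$$\exp\Big(t\sup_x\int\frac{(\pi-\pi^*)^2}{\pi^*}\,dy\Big)\le\exp(CtP^2\eta^2).$$
Indeed, the squared likelihood ratio is at most this factor times the mean-one likelihood ratio for the rates $\pi^2/\pi^*$.

For $t\le T:=2k_{\max}+2$, the second moment is at most $e$, because $\eta\le P^{-4}$. Cauchy–Schwarz gives
$$\mathbb P(x_{N_t}\in\mathcal B)\le\sqrt{e\,\mathbb P(X_t\in\mathcal B)}.$$
For each $i\le k_{\max}$, the expected time in $[0,T]$ during which $N_t=i$ equals $\mathbb P(N_T>i)\ge\frac12$. By Lemma 7,
$$\sum_{i\le k_{\max}}\mathbb P(x_i\in\mathcal B)\le2\int_0^T\mathbb P(x_{N_t}\in\mathcal B)\,dt\le Ck_{\max}\sqrt\xi\,e^{-k/2}.$$
Choosing an even $k$ of order $\log(k_{\max}/\delta)$ proves (9), and with it Theorem 3. ∎
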